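# No spurious critical points in the log-sum Graphical Lasso. Application to truncated reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighted solvers for the non-convex Graphical Lasso reach a critical point if their iterates stay bounded. Statistical guarantees, however, require a side constraint or a prescribed initialization. We remove these requirements for the log-sum and smoothed $\ell_q$ penalties. We consider $n\gtrsim\log d$ Gaussian samples whose $d\times d$ precision matrix is well conditioned and has bounded absolute row sums. We prove that the objective has compact sublevel sets and that, with high probability, *every* critical point in the positive definite cone satisfies an oracle inequality. Under standard additional conditions, which allow $d\gg n$, there is exactly one critical point. Truncated reweighting then converges to the global minimizer from every starting point. These conclusions fail for SCAD and MCP, which can have strict local minimizers with squared error $n$ times the oracle rate.

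## 1 Introduction

We study the critical points of the non-convex Graphical Lasso
$$
\min_{\Theta\succ0}\ \Psi(\Theta)=f(\Theta)+\sum_{i\ne j}\phi(|\Theta_{ij}|),\qquad f(\Theta)=-\log\det\Theta+\langle S,\Theta\rangle. \tag{1.1}
$$
Here $S=X^\top X/n$, and the rows of $X\in\mathbb R^{n\times d}$ are independent with law $\mathcal N(0,\Sigma)$. The target is $\Theta^*=\Sigma^{-1}$, which has $s$ non-zero off-diagonal entries. A linear $\phi$ gives the Graphical Lasso [2, 6]. A concave $\phi$, such as the log-sum penalty [3], SCAD [4] or MCP [24], reduces its bias.

**Truncated reweighting.** Problem (1.1) is usually solved by repeatedly replacing $\phi$ with its tangent and solving a weighted Graphical Lasso. Building on [17], Lauga [12] showed that a few block-coordinate steps between reweightings suffice for convergence to a critical point. His experiments indicate that this truncation preserves the quality of the estimate.

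That analysis leaves two questions open. The iterates are assumed to be bounded. More importantly, nothing relates the limit to $\Theta^*$, and different solvers are not expected to have the same limit. Since the limit may depend on the initialization, the block order and the truncation, we seek a result about all critical points.

**Critical points of non-convex estimators.** The guarantees we know for (1.1) are of three kinds.

- *Some local minimizer is accurate.* See Lam and Fan [11], and Tugnait [22] for the log-sum penalty.
- *A prescribed sequence of convex problems is accurate.* Fan, Xue and Zou [5] start from a consistent estimator. Sun, Tan, Liu and Zhang [21] start from the Graphical Lasso and obtain the oracle rate when $n\gtrsim s\log d$.
- *All critical points of a constrained problem are accurate.* Loh and Wainwright impose an $\ell_1$ constraint in [13], where $n\gtrsim s\log d$. In [14] they impose a spectral constraint under which the problem is convex.

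The last two papers are the closest to ours. Their constraints remove the difficult region. The smallest curvature of $f$ at $\Theta$ is $\|\Theta\|^{-2}$, so the concavity of $\phi$ dominates at large matrices. When $d>n$, moreover, $f$ tends to $-\infty$ along positive semidefinite directions in the kernel of $S$. See [1] for a recent estimator whose objective is unbounded when $d>n$.

**Contributions.** We treat penalties whose derivative decays no faster than that of the log-sum penalty, with no side constraint.

1. Every critical point satisfies an oracle inequality once $n\gtrsim\log d$ (Theorem 1). For strong signals the squared error is $O((d+s)/n)$. Every critical point also agrees to first order with an efficient oracle that knows the graph (Theorem 2). Errors are measured in Wasserstein distance, and in Frobenius and entrywise norms outside a small principal block.
2. The critical point is unique in three regimes (Theorem 3). One of them allows $s\asymp d$ with $d$ exponential in $n$, and gives exact graph recovery.
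3. The solvers of [12] need no boundedness assumption and inherit these guarantees (Corollary 1). For SCAD and MCP, the conclusions fail (Proposition 3).

The main idea is to write the error as the sum of a positive semidefinite part, a part of bounded norm, and a part with small entries. The first part has a favorable sign because $S\succeq0$. The second belongs to a semi-algebraic family of small entropy, however large the critical point is. A logarithmic penalty pays for this entropy, because $t\phi'(t)$ does not vanish at infinity.

**Organization of the paper.** Section 2 collects background. Section 3 contains the assumptions and the analysis of critical points. Section 4 draws the consequences for solvers. Two proofs are deferred to the appendix.

**Notations.** We write $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms, and $|M|_1$ and $|M|_\infty$ for the entrywise norms. The $i$-th row is $M_i$, and $\|M\|_{\rm row}=\max_i|M_i|_1$. For symmetric $M$ we have $\|M\|\le\|M\|_{\rm row}$. The matrix $M_E$ agrees with $M$ on the set of pairs $E$ and vanishes elsewhere. We assume $n,d\ge2$ and put
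$$\lambda_0=\sqrt{\log(nd)/n}.$$
Positive constants $c,C$ depend only on the number $\kappa$ of Assumption 1, and may change from line to line.

## 2 Background

### 2.1 Critical points and distances

Let $G_{ii}(\Theta)=\{0\}$, and let $G_{ij}(\Theta)=\phi'(|\Theta_{ij}|)\,\partial|\cdot|(\Theta_{ij})$ for $i\ne j$. A matrix $\Theta\succ0$ is *critical* if $Z=\Theta^{-1}-S$ satisfies $Z_{ij}\in G_{ij}(\Theta)$ for all $i,j$.

Let $\Theta,\Theta^\circ\succ0$ have inverses $W,W^\circ$. Let $1+x_a$, for $1\le a\le d$, be the eigenvalues of $M=(W^\circ)^{1/2}\Theta(W^\circ)^{1/2}$, and let $1+v_a=(1+x_a)^{-1}$. Define
$$
J=\langle\Theta-\Theta^\circ,W^\circ-W\rangle=\sum_a\frac{x_a^2}{1+x_a},\qquad
H=\sum_a\frac{x_a^2}{(1+x_a)(2+x_a)}=\sum_a\frac{v_a^2}{2+v_a}.
$$
Let $\mathcal W(\Theta,\Theta^\circ)$ be the 2-Wasserstein distance between $\mathcal N(0,W)$ and $\mathcal N(0,W^\circ)$. Then
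$$
\sum_a\min(x_a^2,1)\le6H,\qquad \mathcal W(\Theta,\Theta^\circ)^2\le\|W^\circ\|\,\|M^{-1/2}-I\|_F^2\le\|W^\circ\|H. \tag{2.1}
$$
For the second bound, couple $(W^\circ)^{1/2}M^{-1/2}\xi$ and $(W^\circ)^{1/2}\xi$, with $\xi$ standard Gaussian.

### 2.2 Standard tools

**Eigenvalue perturbation [8].** By the Hoffman–Wielandt inequality, the Euclidean distance between the ordered spectra of two symmetric matrices is at most their Frobenius distance. By Ostrowski's theorem, for $D\succ0$ the ordered eigenvalues of $D^{1/2}TD^{1/2}$ are those of $T$ multiplied by numbers in $[\lambda_{\min}(D),\|D\|]$.

**Hanson–Wright inequality [20].** Suppose $\|\Sigma\|\le\kappa$. For a fixed symmetric $T$ and $u>0$, with probability at least $1-2e^{-u}$,
$$
|\langle T,S-\Sigma\rangle|\le C\big(\|T\|_F\sqrt{u/n}+\|T\|u/n\big). \tag{2.2}
$$
Suppose also $\lambda_0\le1$, and take $u=5\log(nd)$. For any fixed family of at most $3d^2$ matrices, with probability at least $1-(nd)^{-2}$,
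$$
|\langle T,S-\Sigma\rangle|\le C\lambda_0\|T\|_F\quad\text{for every }T\text{ in the family}. \tag{2.3}
$$

**Sign patterns [23, 7].** A family of $m\ge p$ real polynomials of degree at most $D$ in $p\ge1$ variables realizes at most $(8eDm/p)^p$ sign patterns in $\{-,0,+\}^m$.

## 3 The critical points of the non-convex Graphical Lasso

### 3.1 Assumptions

**Assumption 1.** For some $\kappa\ge1$, $\Theta^*\succeq\kappa^{-1}I$ and $\|\Theta^*\|_{\rm row}\le\kappa$.

**Assumption 2.** The function $\phi$ is concave and differentiable on $[0,\infty)$, with $\phi(0)=0$. Its derivative is $(\lambda/\epsilon)$-Lipschitz and satisfies
$$\frac{\lambda\epsilon}{\epsilon+t}\le\phi'(t)\le\lambda\qquad(t\ge0).$$

The log-sum penalty $\lambda\epsilon\log(1+t/\epsilon)$ attains the lower bound. The smoothed $\ell_q$ penalties, for which $\phi'(t)=\lambda(1+t/\epsilon)^{q-1}$ with $0<q\le1$, also qualify.

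**Assumption 3.** For a sufficiently large constant $C_\kappa$ depending only on $\kappa$,
$$C_\kappa\lambda_0\le\lambda\le1/C_\kappa,\qquad\epsilon\ge C_\kappa\lambda.$$

These assumptions hold throughout Sections 3 and 4.1. They do not make $\Psi$ convex: the log-sum objective is non-convex near $tI$ whenever $t^2>\epsilon/\lambda$.

By Assumption 2, $u\mapsto\phi(|u|)+\lambda u^2/(2\epsilon)$ is convex. For $z\in G_{ij}(\Theta)$ and $z'\in G_{ij}(\Theta')$ we thus have
$$
|z|\le\lambda,\qquad \Theta_{ij}z\ge0,\qquad(\Theta_{ij}-\Theta'_{ij})(z'-z)\le\frac\lambda\epsilon(\Theta_{ij}-\Theta'_{ij})^2. \tag{3.1}
$$
The lower bound on $\phi'$ gives, for $i\ne j$,
$$
\Theta_{ij}z\ge\frac\lambda2\min(|\Theta_{ij}|,\epsilon). \tag{3.2}
$$

### 3.2 Analysis of the critical points

We begin with boundedness.

**Proposition 1 (Compact sublevel sets).** *Almost surely, every sublevel set of $\Psi$ is a compact subset of the positive definite cone. In particular, $\Psi$ has a global minimizer.*

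*Proof.* If $n\ge d$, then $S\succ0$, and the claim follows from $\phi\ge0$. Let $n<d$. Almost surely, any $n$ columns of $X$ are linearly independent. In this proof, $C_X$ may depend on $X$ and $\epsilon$.

Put $t=\langle S,\Theta\rangle$, so that $\|X\Theta e_i\|^2\le nt\,\Theta_{ii}$. Let $a_i$ be the $n$-th largest absolute off-diagonal entry of $\Theta e_i$. Form $w$ by keeping only the diagonal entry and the $n-1$ off-diagonal entries of largest absolute value. Then
$$\Theta_{ii}\le\|w\|\le C_X\|Xw\|\le C_X\big(\sqrt{t\Theta_{ii}}+a_i\big),$$
so $\Theta_{ii}\le C_X(t+a_i)$.

The penalty $\Pi=\sum_{i\ne j}\phi(|\Theta_{ij}|)$ is at least $n\lambda\epsilon\sum_i\log(1+a_i/\epsilon)$. Hadamard's inequality therefore gives
$$\Psi(\Theta)\ge t-d\log(1+t)+\Big(1-\frac1{n\lambda\epsilon}\Big)\Pi-C_X.$$
By Assumption 3, $n\lambda\epsilon>1$. Hence $t$ and $\Pi$ are bounded on a sublevel set. So are the off-diagonal entries, and then the diagonal entries. Finally, $-\log\det\Theta\le\Psi(\Theta)$ keeps the determinant away from zero. ∎

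This bound is qualitative. The next lemma controls the noise without any upper bound on $\Theta$. Set
$$\nu=2\kappa,\qquad\delta=72\nu^2\lambda\le\min(1,\epsilon).$$
For an integer $N\ge1$, call a triple $(A,B,R)$ *$N$-admissible* if:

- $A\subseteq\{1,\dots,d\}$ has at most $N$ elements;
- $B$ and $R$ are symmetric and vanish outside $A\times A$;
- $B$ has at most $N$ non-zero entries, of arbitrary size;
- $|R|_\infty\le\delta$, $|R|_1\le\delta N$ and $B+R\succeq-\nu I$.

**Lemma 1 (Uniform deviation after saturation).** *Fix $\tau\ge2(\nu+1)$ and let $g(u)=\tau u/(\tau+u)$. With probability at least $1-4(nd)^{-2}$, we have $|S-\Sigma|_\infty\le C\lambda_0$ and the following property.*

*For every $N$ and every $N$-admissible $(A,B,R)$, there is a symmetric $R'$ vanishing outside $A\times A$, with $|R'|_\infty\le\delta$ and $|R'|_1\le\delta N$, such that $\Gamma=B+R'\succeq-(\nu+1)I$ and*
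$$|\langle g(\Gamma),S-\Sigma\rangle|\le C_{\kappa,\tau}\big(\lambda_0\sqrt N\,\|g(\Gamma)\|_F+\lambda_0^2N\big).$$

Here $g$ acts on eigenvalues. The proof is in Appendix A.1.

We now compare an arbitrary critical point with a well-behaved matrix, which may depend on the data.

**Definition 1 (Reference and defect).** Let $\Theta^\circ\succ0$, $W^\circ=(\Theta^\circ)^{-1}$ and $Z^\circ=W^\circ-S$. The pair $(\Theta^\circ,E)$ is an *$\alpha$-reference* if:

- (R1) $\Theta^\circ\succeq\nu^{-1}I$ and $\|\Theta^\circ\|_{\rm row}\le\nu$;
- (R2) $E$ is a symmetric set of pairs that contains the diagonal and has at most $\alpha/\lambda$ elements per row;
- (R3) $|Z^\circ|_\infty\le\lambda$, and $|Z^\circ_{ij}|\le\lambda/8$ outside $E$;
- (R4) each row of $W^\circ-\Sigma$ has squared Euclidean norm at most $\alpha\lambda$.

Its *defect* is
$$\mathcal D=\lambda|\Theta^\circ_{E^c}|_1+\sum_{(i,j)\in E}\operatorname{dist}\big(Z^\circ_{ij},G_{ij}(\Theta^\circ)\big)^2.$$

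**Definition 2 (Closeness).** Write $\Delta=\Theta-\Theta^\circ$. We say that $\Theta$ is *$r$-close* to $\Theta^\circ$ if there is a set of variables $A$ such that $\Delta'=\Delta-\Delta_{A\times A}$ satisfies $|\Delta'|_\infty\le\delta$ and
$$\mathcal W(\Theta,\Theta^\circ)^2+\|\Delta'\|_F^2+\lambda|A|+\lambda^2\,\#\{(i,j):|\Delta_{ij}|>\delta\}\le r.$$

**Proposition 2 (Global comparison).** *There are $\tau$ and $\alpha$, depending only on $\kappa$, such that the following holds on the event of Lemma 1. For every $\alpha$-reference $(\Theta^\circ,E)$ and every critical point $\Theta$, we have $H\le C\mathcal D$, and $\Theta$ is $C\mathcal D$-close to $\Theta^\circ$.*

We test the optimality conditions against $\Delta$, as in [13], and measure sparsity by a capped $\ell_1$ norm, as in [25]. Discarding a non-negative part of an empirical quadratic form is familiar from lower bounds on singular values [10]. Here the truncation acts on the spectrum of the parameter.

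*Proof.* We take $\alpha\le1/(8\nu)$. The constants in Steps 1–3 do not depend on $\tau$ or $\alpha$. We fix $\tau$ in Step 4, then $\alpha$, and $C_\kappa$ last.

Let $Z=W-S$ and $V=W-W^\circ=Z-Z^\circ$. Then $|V|_\infty\le2\lambda$, and
$$
\Delta=-\Theta V\Theta^\circ,\qquad|(TV\Theta^\circ)_{ij}|\le2\lambda\nu|T_i|_1\quad\text{for every matrix }T. \tag{3.3}
$$
Define
$$p_i=\sum_{j:(i,j)\notin E}\min(|\Delta_{ij}|,\delta),\qquad P=\lambda\sum_ip_i,\qquad A=\{i:p_i>8\nu\}.$$
Then $8\nu\lambda|A|\le P$. We will prove that $H+P\le C\mathcal D$.

*Step 1: rows outside $A$ have small entries.* Let $i\notin A$ and $m_i=\max_j|\Delta_{ij}|$. At most $\alpha/\lambda+8\nu/\delta$ entries of $\Delta_i$ lie in $E$ or exceed $\delta$ in absolute value. The absolute values of the others sum to at most $8\nu$. By (3.3),
$$m_i\le2\lambda\nu\Big(9\nu+\Big(\frac\alpha\lambda+\frac{8\nu}\delta\Big)m_i\Big)\le18\nu^2\lambda+\frac{m_i}2.$$
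Thus $m_i\le\delta$, and by symmetry $|\Delta'|_\infty\le\delta$.

*Step 2: a Frobenius bound outside $A\times A$.* Put
$$U=\Theta^\circ V\Theta^\circ=(\Theta^\circ)^{1/2}(M^{-1}-I)(\Theta^\circ)^{1/2},\qquad T=(\Theta^\circ)^{1/2}U_E(\Theta^\circ)^{1/2}.$$
Since $|U|_\infty\le2\lambda\nu^2$, (R2) gives $\|T\|\le2\alpha\nu^3\le\nu^2$. Also $\|T\|_F\le\nu\|U_E\|_F$.

The eigenvalues of $M^{-1}-I$ satisfy $\sum_{v_a\le1}v_a^2\le3H$ and $\sum_{v_a>1}v_a\le3H$. Splitting the spectrum at $1$, we obtain
$$\|U_E\|_F^2=\langle T,M^{-1}-I\rangle\le\nu\sqrt{3H}\,\|U_E\|_F+3\nu^2H.$$
Hence $\|U_E\|_F^2\le9\nu^2H$.

For $i\notin A$, let $u_i=\|(\Delta_E)_i\|$. Step 1 gives $|\Delta_i|_1\le\sqrt{\alpha/\lambda}\,u_i+p_i$. From $\Delta=-U-\Delta V\Theta^\circ$ and (3.3),
$$u_i\le\|(U_E)_i\|+2\alpha\nu u_i+2\nu\sqrt{\alpha\lambda}\,p_i.$$
As $2\alpha\nu\le1/4$ and $p_i\le8\nu$, it follows that $\sum_{i\notin A}u_i^2\le C(H+P)$. The squares of the entries of $\Delta'$ outside $E$ sum to at most $\delta P/\lambda$. Therefore
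$$
\|\Delta'\|_F^2\le C(H+P). \tag{3.4}
$$

*Step 3: decomposition on $A\times A$.* We have
$$
\sum_{i,j\in A}\min(|\Delta_{ij}|/\delta,1)\le\frac{\alpha|A|}\lambda+\frac P{\lambda\delta}\le\frac P{\lambda^2}. \tag{3.5}
$$
If $A$ is empty, set $N$ and all matrices introduced in this step to zero. Otherwise let $N=\lceil P/\lambda^2\rceil$, so that $|A|\le N\le2P/\lambda^2$.

Write $\Delta_{A\times A}=B+R$, where $B$ collects the entries of absolute value greater than $\delta$. Since $\Theta\succ0$, we have $B+R\succeq-\nu I$. By (3.5) the triple $(A,B,R)$ is $N$-admissible. Take $R'$ and $\Gamma$ from Lemma 1, and set
$$F=R-R',\qquad Y=g(\Gamma),\qquad K=\Gamma-Y=\Gamma(\tau I+\Gamma)^{-1}\Gamma\succeq0.$$
These matrices vanish outside $A\times A$, and
$$
\Delta=K+Y+F+\Delta',\qquad|F|_1\le CP/\lambda,\qquad\|F\|_F^2\le CP. \tag{3.6}
$$
With (3.4), this gives $\|\Delta-\Gamma\|_F^2\le C_0(H+P)$, where $C_0$ depends only on $\kappa$.

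*Step 4: removing $K$ from $J$.* Fix
$$\sigma=\max\{2\nu(\nu+1),\,64\nu^2C_0\},\qquad\tau=\nu\sigma.$$
For $x>-1$ and $y\ge-\sigma/2$, we claim that
$$
\frac{y^2}{\sigma+y}\le\frac{x^2}{2+x}+\frac4\sigma(y-x)^2. \tag{3.7}
$$
If $y-x\ge-\sigma/2$, apply the Cauchy–Schwarz inequality to $y=x+(y-x)$, with weights $2+x$ and $\sigma-2+y-x\ge\sigma/4$. If $y-x<-\sigma/2$ and $y\ge0$, the first term on the right suffices, because $y<x$. If $y-x<-\sigma/2$ and $y<0$, the second suffices, because $|y|\le|y-x|$.

Let $y_a\ge-\sigma/2$ be the eigenvalues of $(W^\circ)^{1/2}\Gamma(W^\circ)^{1/2}$, ordered like the $x_a$. Hoffman–Wielandt gives $\sum_a(x_a-y_a)^2\le\nu^2C_0(H+P)$. Since $\tau I+\Gamma\succeq\sigma\Theta^\circ+\Gamma\succ0$, (3.7) yields
$$\langle K,W^\circ\rangle\le\sum_a\frac{y_a^2}{\sigma+y_a}\le\sum_a\frac{x_a^2}{2+x_a}+\frac{H+P}{16}.$$
The last sum equals $J-H$. Hence
$$
J-\langle K,W^\circ\rangle\ge H-\frac{H+P}{16}. \tag{3.8}
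$$

On $[-\tau/2,\infty)$, the function $g$ is $4$-Lipschitz and $|g(u)|\le\min(2|u|,\tau)$. This interval contains the spectra of $\Gamma$ and $\Delta$. By Ostrowski's theorem and (2.1), $\|g(\Delta)\|_F^2\le CH$. Hoffman–Wielandt then gives
$$
\|Y\|_F\le\|g(\Delta)\|_F+4\|\Delta-\Gamma\|_F\le C\sqrt{H+P}. \tag{3.9}
$$

*Step 5: using criticality.* We have $J=\langle\Delta,Z^\circ-Z\rangle$ and $\langle K,S\rangle\ge0$. By (3.6),
$$
J-\langle K,W^\circ\rangle\le\langle Y+F,Z^\circ\rangle+\langle\Delta',Z^\circ\rangle-\langle\Delta,Z\rangle. \tag{3.10}
$$
Write $Z^\circ=(W^\circ-\Sigma)+(\Sigma-S)$. By (R4), Lemma 1, (3.6) and (3.9),
$$
\begin{aligned}
\langle Y+F,Z^\circ\rangle&\le\|Y+F\|_F\sqrt{\alpha\lambda|A|}+C\big(\lambda_0\sqrt N\|Y\|_F+\lambda_0^2N+\lambda_0|F|_1\big)\\
&\le C\big(\sqrt\alpha+\lambda_0/\lambda\big)(H+P).
\end{aligned}
$$
Choose $\alpha$ small and $C_\kappa$ large, so that this is at most $(H+P)/16$.

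We bound the other two terms of (3.10) on three sets of entries.

- Outside $E$, (3.2) and $\delta\le\epsilon$ give $-\Delta_{ij}Z_{ij}\le\frac32\lambda|\Theta^\circ_{ij}|-\frac\lambda2\min(|\Delta_{ij}|,\delta)$. Step 1 and (R3) give $\Delta'_{ij}Z^\circ_{ij}\le\frac\lambda8\min(|\Delta_{ij}|,\delta)$. The total is at most $\frac32\mathcal D-\frac38P$.
- On $E\cap(A\times A)$, we have $-\Delta_{ij}Z_{ij}\le\lambda|\Theta^\circ_{ij}|$. The total is at most $\lambda\nu|A|\le P/8$.
- On $E\setminus(A\times A)$, compare $Z^\circ_{ij}$ with the nearest point of $G_{ij}(\Theta^\circ)$ and use (3.1). The total is at most $\sqrt{\mathcal D}\,\|\Delta'\|_F+(\lambda/\epsilon)\|\Delta'\|_F^2$.

Combining these bounds with (3.4) and (3.8),
$$\frac{H+P}8\le\frac32\mathcal D+C\sqrt{\mathcal D(H+P)}+C\frac\lambda\epsilon(H+P).$$
For $C_\kappa$ large, this implies $H+P\le C\mathcal D$. Closeness follows from (2.1), Step 1, (3.4), (3.5) and $8\nu\lambda|A|\le P$. ∎

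### 3.3 Accuracy of all critical points

Each of our theorems follows from a choice of reference. The events used below fail with total probability at most $5(nd)^{-2}+2e^{-3d}\le1/d$.

**Theorem 1 (Oracle inequality).** *With probability at least $1-1/d$, every critical point of $\Psi$ is $C\mathcal R$-close to $\Theta^*$, where*
$$\mathcal R=\frac dn+\sum_{i\ne j}\min\Big\{\lambda|\Theta^*_{ij}|,\ \frac1n+\phi'(|\Theta^*_{ij}|)^2\Big\}.$$

*Proof.* Let $L=2\kappa/\alpha$. Let $E$ consist of the diagonal and the pairs with $|\Theta^*_{ij}|>L\lambda$. Each row of $E$ has at most $1+\alpha/(2\lambda)\le\alpha/\lambda$ elements. Since $|S-\Sigma|_\infty\le\lambda/8$, the pair $(\Theta^*,E)$ is an $\alpha$-reference, and
$$\mathcal D\le\lambda|\Theta^*_{E^c}|_1+2\|(S-\Sigma)_E\|_F^2+2\sum_{(i,j)\in E,\,i\ne j}\phi'(|\Theta^*_{ij}|)^2.$$

To bound the middle term, put $\rho=C'\sqrt{|E|/n}$. Let $\mathcal K$ be the set of symmetric $T$ supported on $E$ with $\|T\|_F\le\rho$ and $\|T\|\le1$. It has a $1/2$-net of size at most $5^{|E|}$ in the norm whose unit ball it is. Apply (2.2) to this net with $u=5|E|$. For $C'$ large, with probability at least $1-2e^{-3d}$,
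$$\sup_{T\in\mathcal K}\langle T,S-\Sigma\rangle\le\rho^2.$$
The matrix $T=(S-\Sigma)_E$ has $\|T\|\le1$ by (R2). If $\|T\|_F>\rho$, then $\rho T/\|T\|_F$ would violate the last inequality. Hence $\|(S-\Sigma)_E\|_F^2\le C|E|/n$.

For off-diagonal pairs in $E$, we have $1/n+\phi'(|\Theta^*_{ij}|)^2\le2\lambda^2\le\lambda|\Theta^*_{ij}|$. Outside $E$, we have $|\Theta^*_{ij}|\le L\lambda\le\epsilon$, so $\lambda|\Theta^*_{ij}|\le4L\phi'(|\Theta^*_{ij}|)^2$. Thus $\mathcal D\le C\mathcal R$, and Proposition 2 applies. ∎

Let $E^*$ be the support of $\Theta^*$, including the diagonal, and let $k$ be its largest row size. Let $\theta_{\min}$ be the smallest non-zero $|\Theta^*_{ij}|$ with $i\ne j$. Put $\beta=\phi'(\theta_{\min}/2)$, with $\beta=0$ if $s=0$.

**Remark 1.** Take the log-sum penalty with $\lambda=C_\kappa\lambda_0$ and $\epsilon=C_\kappa\lambda$. We always have $\mathcal R\le C(d+s\log(nd))/n$. If $\theta_{\min}\ge\log(nd)/\sqrt n$, then $\mathcal R\le C(d+s)/n$, the parametric rate for a known graph. The exceptional set $A$ then contains a fraction $O(k/\sqrt n)$ of the variables.

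We next identify the leading term of the error. On symmetric matrices supported on $E^*$, define $\mathcal H(T)=(\Sigma T\Sigma)_{E^*}$, and let
$$\Theta^{\rm or}=\Theta^*+\mathcal H^{-1}\big((\Sigma-S)_{E^*}\big).$$
This is one Newton step from the truth for the likelihood restricted to the true graph. It has mean $\Theta^*$, and its covariance is the Cramér–Rao bound for that model. In particular, $\mathbb E\|\Theta^{\rm or}-\Theta^*\|_F^2\asymp(d+s)/n$.

**Theorem 2 (Agreement with the oracle).** *Suppose $k\lambda\le c$. With probability at least $1-1/d$, every critical point of $\Psi$ is $C\mathcal R'$-close to $\Theta^{\rm or}$, where*
$$\mathcal R'=(d+s)k^2\lambda_0^4+s\beta^2.$$

*Proof.* Take $\Theta^\circ=\Theta^{\rm or}$, $E=E^*$ and $T=\Theta^\circ-\Theta^*$. The operator $\mathcal H$ is self-adjoint, with eigenvalues at least $\kappa^{-2}$. By (2.3), we therefore have $|\langle U,T\rangle|\le C\lambda_0\|U\|_F$ for any $3d^2$ fixed matrices $U$.

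Apply this to the entries of $T$, $\Sigma T\Sigma$ and $T\Sigma$. In the last case, use $(T\Sigma)_{ai}=\sum_{b:(a,b)\in E^*}T_{ab}\Sigma_{bi}$. We get
$$|T|_\infty+|\Sigma T\Sigma|_\infty\le C\lambda_0,\qquad\|T\Sigma e_i\|^2\le C\lambda_0^2\sum_{(a,b)\in E^*}\Sigma_{bi}^2\le Ck\lambda_0^2.$$
As $k\lambda\le c$, (R1) and (R2) hold. The identity $W^\circ-\Sigma=-W^\circ T\Sigma$ gives (R4). Moreover,
$$Z^\circ=(\Sigma-S-\Sigma T\Sigma)+\Sigma TW^\circ T\Sigma.$$
The first term vanishes on $E^*$ and has entries $O(\lambda_0)$. The second has entries $O(k\lambda_0^2)$. This gives (R3).

Finally, $\phi'(|\Theta^\circ_{ij}|)\le2\beta$ at the off-diagonal pairs of $E^*$. Indeed, either $|\Theta^\circ_{ij}|\ge\theta_{\min}/2$, or $\theta_{\min}/2\le|T|_\infty\le\epsilon$ and then $\beta\ge\lambda/2$. Hence $\mathcal D\le C\mathcal R'$, and Proposition 2 applies. ∎

With the tuning of Remark 1,
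$$\mathcal R'\le C\,\frac{d+s}n\cdot\frac{(k^2+\theta_{\min}^{-2})\log^2(nd)}n.$$
When the last factor tends to zero, the $\mathcal W$-diameter of the whole critical set is negligible compared with the statistical error.

### 3.4 Uniqueness of the critical point

**Theorem 3 (Uniqueness).** *Suppose that one of the following holds, for a sufficiently small $c$.*

- *(a) $s\lambda^2\le c$.*
- *(b) $k\lambda\le c$ and $\mathcal R'\le c$.*
- *(c) $k\lambda\le c$, $\beta\le c\lambda$, $\|\Sigma\|_{\rm row}\le\kappa$, and $|T|_\infty\le\kappa|\mathcal H(T)|_\infty$ for all symmetric $T$ supported on $E^*$.*

*With probability at least $1-1/d$, $\Psi$ has exactly one critical point $\widehat\Theta$ in the positive definite cone. It is the global minimizer, and $\|\widehat\Theta-\Theta^*\|_F^2\le C\mathcal R$. In case (c), it has the same signed support as $\Theta^*$, and $|\widehat\Theta-\Theta^*|_\infty\le C(\lambda_0+\beta)$.*

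Consider again the tuning of Remark 1. Case (a) means $n\gtrsim s\log(nd)$, with no condition on signal strength. Case (b) covers bounded degrees and signals of constant size, up to $d\asymp n^2/\log^2n$. Case (c) needs only $n\gtrsim k^2\log(nd)$ and $\theta_{\min}\gtrsim\lambda_0$, together with two norm bounds. These bounds are those of [16], without the irrepresentability condition.

*Proof.* A global minimizer exists by Proposition 1, and it is critical.

*Cases (a) and (b).* In case (b), use the reference of Theorem 2. In case (a), we rescale by the sample variances, in the spirit of [19]. Let $\Lambda=\operatorname{diag}(\sqrt{S_{ii}/\Sigma_{ii}})$ and $\Theta^\circ=\Lambda^{-1}\Theta^*\Lambda^{-1}$, with $E$ as in Theorem 1. Then $\|\Lambda-I\|$ and $\|W^\circ-\Sigma\|$ are $O(\lambda_0)$, so this is an $\alpha$-reference. The diagonal of $Z^\circ$ vanishes, so $\mathcal D\le Cs\lambda^2$.

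In both cases, Proposition 2 gives $H<1/6$ at every critical point. By (2.1), all $x_a$ are less than $1$, and so $\Theta\preceq2\Theta^\circ\preceq4\kappa I$.

Let $\Theta_1,\Theta_2$ be critical, with inverses $W_1,W_2$, and put $\Delta=\Theta_1-\Theta_2$. By (3.1),
$$\frac{\|\Delta\|_F^2}{16\kappa^2}\le\operatorname{Tr}(\Delta W_1\Delta W_2)=\langle\Delta,W_2-W_1\rangle\le\frac\lambda\epsilon\|\Delta\|_F^2.$$
Assumption 3 forces $\Delta=0$.

*Case (c).* We build a reference of zero defect, using the fixed-point argument of [16]. Let $r=C'(\lambda_0+\beta)$, where $C'$ is chosen so that $\kappa(|S-\Sigma|_\infty+\beta)\le r/2$. We may assume $r\le\lambda/(32\kappa^2)$. Since $\beta\le\lambda/2$ implies $\theta_{\min}\ge2\epsilon$, we also have $r\le\theta_{\min}/2$.

For symmetric $T$ supported on $E^*$ with $|T|_\infty\le r$, write
$$(\Theta^*+T)^{-1}=\Sigma-\Sigma T\Sigma+Q(T),\qquad Q(T)=\sum_{j\ge2}(-\Sigma T)^j\Sigma.$$
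As $\|\Sigma T\|_{\rm row}\le\kappa kr$ and $kr\le c$, we have $|Q(T)|_\infty\le2\kappa^3kr^2\le r/(2\kappa)$.

Let $Z(T)_{ij}=\phi'(|\Theta^*_{ij}+T_{ij}|)\operatorname{sign}\Theta^*_{ij}$ at the off-diagonal pairs of $E^*$, and let $Z(T)$ vanish elsewhere. Then $|Z(T)|_\infty\le\beta$. The continuous map
$$T\mapsto\mathcal H^{-1}\big((\Sigma-S+Q(T)-Z(T))_{E^*}\big)$$
preserves the ball $|T|_\infty\le r$. By Brouwer's theorem, it has a fixed point $T$.

Put $\Theta^\circ=\Theta^*+T$. On $E^*$ we have $Z^\circ=Z(T)$. Outside $E^*$ we have $|Z^\circ_{ij}|\le\kappa^2r+r\le\lambda/8$. Each column of $W^\circ-\Sigma=-W^\circ T\Sigma$ has norm at most $\nu\kappa\sqrt k\,r$. Thus $(\Theta^\circ,E^*)$ is an $\alpha$-reference with $\mathcal D=0$. By Proposition 2, every critical point equals $\Theta^\circ$.

*The Frobenius bound.* In all three cases $\widehat\Theta\preceq4\kappa I$. Relative to the reference $\Theta^*$, the $x_a$ are therefore bounded. The proof of Theorem 1 gives $\|\widehat\Theta-\Theta^*\|_F^2\le\kappa^2\sum_ax_a^2\le CH\le C\mathcal R$. ∎

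**Remark 2.** In [12] the diagonal is penalized as well. The same proofs cover that convention, provided the diagonal entries are counted in $s$, in $\theta_{\min}$ and in the sum defining $\mathcal R$.

## 4 Application: reweighted solvers

### 4.1 Truncated reweighting

Let $\Psi_\ell$ be the majorant of $\Psi$ obtained by replacing each $\phi$ with its tangent at $|\Theta^\ell_{ij}|$. A *truncated reweighting scheme* passes from $\Theta^\ell$ to $\Theta^{\ell+1}$ in a bounded number of inner steps. Each step $\Theta\to\Theta^+$ updates a symmetric block $\mathcal J$ of entries, and the blocks cover all entries within each outer iteration. The steps satisfy
$$
\Psi_\ell(\Theta^+)+a\|\Theta^+-\Theta\|_F^2\le\Psi_\ell(\Theta),\qquad\operatorname{dist}\big(0,\partial_{\mathcal J}\Psi_\ell(\Theta^+)\big)\le a'\|\Theta^+-\Theta\|_F, \tag{4.1}
$$
where $a,a'>0$ may depend on the data and on $\Theta^0$.

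This includes the three solvers of [12]. They never increase $\Psi_\ell$, so their iterates stay in the compact set $\{\Psi\le\Psi(\Theta^0)\}$. On a convex neighborhood of this set, $f$ is strongly convex and has a Lipschitz gradient.

For exact block minimization, as in P-GLasso [15], (4.1) follows at once. For Graphical ISTA [18] and the damped version of QUIC [9] given in [12], backtrack from a fixed step size until $\Theta^+\succ0$ and the first inequality holds. The accepted step sizes are bounded below, and the optimality condition of the step gives the second inequality.

**Corollary 1.** *With probability at least $1-1/d$, the following holds simultaneously for all starting points $\Theta^0\succ0$ and all truncated reweighting schemes.*

1. *The iterates stay in a compact subset of the positive definite cone.*
2. *Every cluster point satisfies Theorem 1, and Theorem 2 when $k\lambda\le c$.*
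3. *Under any condition of Theorem 3, the iterates converge to the global minimizer $\widehat\Theta$.*

*Proof.* We have $\Psi\le\Psi_\ell$, with equality at $\Theta^\ell$. So all iterates lie in $\{\Psi\le\Psi(\Theta^0)\}$, which is compact by Proposition 1. By (4.1), the squared step lengths are summable.

Suppose $\Theta^\ell\to\Theta$ along a subsequence. The corresponding inner iterates also tend to $\Theta$, and the weights tend to $\phi'(|\Theta_{ij}|)$. Each entry is updated in every outer iteration, and $\partial|\cdot|$ has a closed graph. Passing to the limit in (4.1) shows that $\Theta$ is critical. Theorems 1–3 conclude the proof. ∎

### 4.2 Bounded penalties

SCAD and MCP are eventually constant, so they violate (3.2). Their critical points can be inaccurate even when the variables are independent.

**Proposition 3 (Spurious minimizers for SCAD and MCP).** *Let $\Sigma=I$. Let $\phi$ be concave, continuously differentiable and constant on $[1,\infty)$, with $\phi(0)=0$ and $C\lambda_0\le\phi'(0)=\lambda\le1$ for a large absolute constant $C$. Suppose $n\to\infty$ and $d/n\to\infty$. With probability tending to one, $\Psi$ is unbounded below and has a strict local minimizer with $\mathcal W(\Theta,I)^2\ge cd$.*

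The proof is in Appendix A.2. In the same model, the log-sum objective has a unique critical point, with squared error $O(d/n)$, by Theorem 3(a).

## 5 Conclusion

For log-sum and smoothed $\ell_q$ penalties, convergence to a critical point already guarantees statistical accuracy. Truncating the inner solver, as proposed in [12], leaves this guarantee unchanged. In the regimes of Theorem 3, it does not even change the limit.

Our results have limits. The constants are not optimized, the case $\epsilon\ll\lambda$ is not covered, and we do not bound the number of iterations. Outside the regimes of Theorem 3, we prove neither uniqueness nor a Frobenius bound on the exceptional block $A\times A$.

## A Additional proofs

### A.1 Proof of Lemma 1

Constants here may depend on $\tau$. Since $B$ is unbounded, we discretize its resolvent. Set
$$t=d+\nu+2,\qquad m=\lceil\tau^2(2t+\tau)^2nd^3\rceil.$$
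An admissible triple has $\|R\|\le d$, so $B+tI\succeq2I$.

*Counting classes.* Call two $N$-admissible triples equivalent if they have the same set $A$, the same support of $B$, and the same integer parts of all entries of $m(B+tI)^{-1}$. For fixed $A$ and support, the class is determined by the signs of
$$m\operatorname{adj}(B+tI)_{ij}-q\det(B+tI),\qquad 1\le i,j\le d,\quad q\in\{-m,\dots,m\}.$$
These are $d^2(2m+1)$ polynomials of degree at most $d$, in at most $\min(N,d^2)$ variables. The number of classes is therefore at most
$$(d+1)^N(d^2+1)^N\big(8ed^3(2m+1)\big)^N\le(nd)^{CN}.$$

Fix a representative $(A,B',R')$ of each class, independently of the data, and put $\Gamma'=B'+R'$. We have $\|g(\Gamma')\|\le\tau$. Apply (2.2) with $u=(C+2)N\log(nd)$, and take a union bound over the classes and over $N$. With probability at least $1-3(nd)^{-2}$, every representative satisfies
$$
|\langle g(\Gamma'),S-\Sigma\rangle|\le C\big(\lambda_0\sqrt N\|g(\Gamma')\|_F+\lambda_0^2N\big). \tag{A.1}
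$$
We also impose $|S-\Sigma|_\infty\le C\lambda_0$, using (2.3).

*The lower bound on $\Gamma$.* Let $(A,B,R)$ be admissible, with representative $(A,B',R')$. Put $\Gamma=B+R'$ and
$$D=(B+tI)^{-1}-(B'+tI)^{-1},\qquad\text{so that}\qquad\|D\|\le d/m\le1/(4t^2).$$
The matrix $T=(t-\nu)I-R'$ has its spectrum in $[2,2t]$, and $B'+tI\succeq T$. Hence
$$(B+tI)^{-1}\preceq T^{-1}+\frac I{4t^2}\preceq(T-I)^{-1}.$$
Inverting gives $\Gamma\succeq-(\nu+1)I$.

*Approximation.* Both $\tau I+\Gamma$ and $\tau I+\Gamma'$ dominate $I$. By the resolvent identity,
$$g(\Gamma)-g(\Gamma')=-\tau^2\big[(\tau I+\Gamma)^{-1}(B+tI)\big]\,D\,\big[(B'+tI)(\tau I+\Gamma')^{-1}\big].$$
The first bracket equals $I+(\tau I+\Gamma)^{-1}((t-\tau)I-R')$, so its norm is at most $2t+\tau$. The same bound holds for the second bracket. Therefore
$$|g(\Gamma)-g(\Gamma')|_1\le d^2\tau^2(2t+\tau)^2\,d/m\le1/n\le\lambda_0.$$
Together with $|S-\Sigma|_\infty\le C\lambda_0$, this transfers (A.1) from $\Gamma'$ to $\Gamma$. ∎

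### A.2 Proof of Proposition 3

If $Sv=0$ and $v\ne0$, then $\Psi(I+tvv^\top)\to-\infty$ as $t\to\infty$, because $\phi$ is bounded. For the second claim, note that $|S-I|_\infty<\lambda$ with probability tending to one. We find many disjoint $n\times n$ principal blocks of $S$ whose inverses have only large entries.

*Constructing the blocks.* Fix $q=\lfloor d/(40n)\rfloor$ disjoint groups of $n-1$ variables. Call the remaining variables candidates; there are at least $d/2$ of them.

Let $X_0$ be the data of one group, and put $\Xi=(X_0^\top X_0)^{-1}$. Regress a candidate on $X_0$. Given $X_0$, the coefficient vector $\gamma\sim\mathcal N(0,\Xi)$ and the residual norm $r\sim|\mathcal N(0,1)|$ are independent. Call the candidate *good* for the group if
$$r\le\frac1{4n}\qquad\text{and}\qquad|\gamma_a|\ge\frac{\sqrt{\Xi_{aa}}}{2n}\ \text{ for all }a.$$
Given $X_0$, these events are independent across candidates, and each has probability at least $1/(10n)$. By Chernoff's bound, every group has at least $q$ good candidates, except with probability at most $qe^{-d/(160n)}\to0$. We can then assign distinct good candidates to the groups.

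The inverse of the block of $S$ formed by a group and its candidate is
$$n\begin{pmatrix}\Xi&0\\0&0\end{pmatrix}+\frac n{r^2}\begin{pmatrix}-\gamma\\1\end{pmatrix}\begin{pmatrix}-\gamma\\1\end{pmatrix}^{\!\top}.$$
We have $\Xi_{aa}\ge1/(nS_{aa})\ge1/(2n)$ and $|\gamma_a\gamma_b|/r^2\ge4\sqrt{\Xi_{aa}\Xi_{bb}}\ge4|\Xi_{ab}|$. So every entry of this inverse has absolute value at least $3/2$.

*Local minimality.* Let $W$ agree with $S$ on these $q$ blocks and on the diagonal, and vanish elsewhere. Put $\Theta=W^{-1}$. On the blocks and the diagonal, $\nabla f(\Theta)=S-W$ vanishes and the penalty is locally constant. Elsewhere, $\Theta_{ij}=0$ and $|\nabla f(\Theta)_{ij}|<\phi'(0)$. Since $f$ is strictly convex, $\Theta$ is a strict local minimizer.

*The error.* By the Marchenko–Pastur law, the sample covariance of a given group has at least $cn$ eigenvalues below $1/4$, with probability tending to one. By Markov's inequality, this holds for at least half of the groups with probability tending to one. By interlacing, $W$ then has at least $cnq/2$ such eigenvalues. Hence
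$$\mathcal W(\Theta,I)^2=\|W^{1/2}-I\|_F^2\ge cnq/8\ge c'd.\qquad∎$$
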